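# Sums Simulate Every Statistically Deletion-Compliant Collector of Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Garg, Goldwasser and Vasudevan, a data collector gives each user a *deletion token*, which the user returns when asking to be forgotten. A token may be long and may depend on everything the collector knows, so it appears to let the collector move its bookkeeping to its users. We ask how much memory this can save.

We show that, under statistical deletion-compliance, it saves essentially nothing over the simplest design: encode each record separately as an element of an abelian group, and store the sum. Fix $\kappa>0$. Suppose a collector keeps $s$ bits between sessions and has compliance error at most $1/N$ in executions with $N$ insertions, where $N$ is a sufficiently large polynomial in $s$, $n$ and $1/\delta$, of degree depending on $\kappa$. Then its state on any list of at most $n$ records can be sampled, within statistical distance $\delta$, from public coins and a sum of $(1+\kappa)s+4$ bits. The lengths of records and tokens play no role. The simulation need not be efficient.

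Conversely, every such sum is a perfectly deletion-compliant collector, provided each token is returned only once. If compliance must also survive repeated deletion requests, then retaining any constant amount of information takes memory linear in the number of users.

## 1 Introduction

An organization that promises to forget a record must be able to undo whatever it did with that record. The easy way to prepare is to keep all the records and recompute after each request. The right to be forgotten then becomes a reason to retain data. One would prefer a collector that keeps only a short summary, whose size does not grow with the number of its users.

Garg, Goldwasser and Vasudevan [GGV20] defined what it means for a collector to forget. It is *deletion-compliant* if, after a user's data is deleted, its memory and the view of everyone else are distributed almost as if that user had never come. Each session produces a deletion token, which the user presents in order to undo the session. They expect a compliant collector to be *diligent*, tracking how each user's data is used.

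**Tokens as outsourced memory.** Tokens suggest that the users could do this tracking. A token can carry a timestamp, a copy of the collector's memory, or instructions for undoing an update. Such devices do help in other models. In the ticketed model of Ghazi et al. [GKK+23], which has a single round of deletions, they reduce the memory needed for some learning problems exponentially.

**The baseline.** There is one obvious way to forget using little memory. The collector encodes each record as an element of an abelian group, adds it to a running total, and hands the summand back as the token. To delete, it subtracts. This is a randomized version of the summation form of Cao and Yang [CY15]. It leads to our question:

> *Can a deletion-compliant collector, using tokens in any way it likes, remember more per bit of memory than a sum can?*

**Our Contributions.** For statistical compliance, the answer is essentially no. Theorem 2.4 shows that a collector with $s$ bits of memory, whose error is small enough over polynomially many insertions, is simulated by a sum in a group of order at most $2^{(1+\kappa)s+4}$. Here $\kappa>0$ is any constant. The simulation reproduces the collector's entire state, so it applies at once to every task the collector performs. The leading constant is optimal.

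Together with a simple converse (Theorem 2.5), this determines the memory needed for statistically compliant data collection up to a factor $1+\kappa$, an additive constant and an inverse-polynomial change in error. The characterization disregards running time and assumes that each token is returned once.

### 1.1 Our Notions

**Memory and sums.** We charge a collector for the writable memory it keeps between sessions. Tokens, fresh coins and a read-only random setup string are free. A *summation sketch* has public coins and encodes each record without seeing the others. Its decoder sees only the coins and the sum.

**Why sums should appear.** Compliance constrains the tokens as well as the state, because the tokens of other users are part of their view. We use this to show that, after conditioning on an initial stretch of the execution, tokens are nearly independent.

We then hide the input among many background records, and represent each state by the square root of the posterior it induces on the background. Deleting a token acts on these vectors almost as a unitary matrix. Since deletions can be made in either order, the matrices almost commute. They have dimension at most $2^s$, which lets us diagonalize them approximately, all at once. Their eigenvalues give an additive encoding into a torus. Finally, a lattice argument replaces the torus by a finite group of nearly $2^s$ elements.

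### 1.2 Lessons from our Results

A designer who wants small memory and statistical compliance loses almost no space by considering only sums. Lower bounds for simultaneous communication therefore apply to compliant collectors, whatever their tokens contain.

Small memory also forces a collector to lose information that nobody asked it to delete. It cannot remember which of two *surviving* records arrived first, although timestamps make this easy without compliance.

Finally, the need for diligence depends on a detail of the model. A sum keeps no per-user information. Such information becomes unavoidable when a user may send the same deletion request twice.

### 1.3 Related Work

Variants of the definition of [GGV20] were studied by Godin and Lamontagne [GL21] and by Cohen et al. [CSSV23]. The memory cost of machine unlearning was studied by Ghazi et al. [GKK+23], Cherapanamjeri et al. [CGR+25], and Radić, Singhal and Sanyal [RSS26]. These works give schemes and lower bounds for learning problems, whereas we describe the state of an arbitrary collector.

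The closest results concern turnstile streams. Li, Nguyen and Woodruff [LNW14] showed that algorithms which handle extremely long streams can be replaced by linear sketches, with a logarithmic loss in space. Hosseini, Lovett and Yaroslavtsev [HLY19] treated modular updates. Jiang, Liu and Yu [JLY26], whose result we quote from memory, treated streams of length polynomial in the dimension, obtaining $O(s\log s)$ bits in general and $O(s)$ bits for smooth problems. Kallaugher and Price [KP20] showed that the equivalence can fail exponentially for binary streams.

In those models a deletion carries no message written by the algorithm. Here it carries an arbitrary one, and each token is inserted and deleted at most once, as in a binary stream. Our theorem allows such messages, needs a number of operations independent of the universe of records, and loses only a factor $1+\kappa$. It assumes compliance, so it does not subsume the theorems for general streaming algorithms.

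We borrow several techniques:

- Removing correlations by conditioning follows [RT12, BH13]. Its use on tokens is a finite analogue of the theorem of Ryll-Nardzewski [Ryl57].
- The bound on the influence of one input on a small density matrix is the argument of Nayak [Nay99].
- Approximate joint measurements of almost commuting operators appear in Hastings [Has09].
- The last step uses dissociated sets as in [Cha02], small models as in [GR07], and nearest-plane rounding [Bab86].

## 2 Our Framework and Definitions

We write $\Delta$ for statistical distance. Records, tokens and setup strings range over finite sets of arbitrary size.

**Definition 2.1 (Collector).** A *collector with $s\ge1$ bits of memory* has a random read-only setup string $\rho$, a set $\Sigma$ of at most $2^s$ states, an initial state that may be random and depend on $\rho$, and two randomized maps
$$\mathsf{Insert}_\rho:(\sigma,x)\mapsto(\sigma',\tau),\qquad \mathsf{Delete}_\rho:(\sigma,\tau)\mapsto\sigma'.$$
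The token $\tau$ includes the record $x$. For a list $\mathbf x$ of records, $\mu_{\mathbf x}$ is the distribution of $(\rho,\sigma)$ after inserting $\mathbf x$ in order.

**Definition 2.2 (Compliance).** A collector is *$(N,\varepsilon)$-compliant* if, for every list of at most $N$ records and every sequence $D$ of distinct positions in it, the following executions have outputs within distance $\varepsilon$.

- *Real execution.* Insert the list, and then delete the tokens at the positions in $D$, in that order.
- *Ideal execution.* Insert only the records at positions outside $D$.

Each execution outputs $\rho$, the tokens at positions outside $D$, and the final state.

**Definition 2.3 (Summation Sketch).** A *summation sketch of size $S$* has public coins that determine an abelian group $G$ of order at most $2^S$, a randomized encoder $\mathsf{Enc}$ from records to $G$, and a randomized decoder $\mathsf{Dec}$. On a list $\mathbf x$ it outputs
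$$\mathsf{Dec}\Big(\sum_t \mathsf{Enc}(x_t)\Big),$$
using independent encoder coins for each position. It *$(n,\delta)$-simulates* a collector if this output is within distance $\delta$ of $\mu_{\mathbf x}$ for every list $\mathbf x$ of at most $n$ records.

### 2.1 Explanation of the Definitions

The maps $\mathsf{Insert}$ and $\mathsf{Delete}$ are the effects of complete, uninterrupted sessions of the protocols $\pi$ and $\pi_D$ of [GGV20]. These protocols may be interactive, and session identifiers are treated as coins of the session. The state includes everything from earlier sessions that the collector can still read.

Definition 2.2 is the definition of [GGV20] restricted to very simple parties. The deletion-requester inserts the records in $D$ and later deletes them, the environment inserts the others, and neither adapts to what it sees. A collector that is statistically deletion-compliant against non-uniform polynomial-time parties is therefore $(N,\varepsilon)$-compliant for every polynomial $N$, with $\varepsilon$ negligible. Non-uniformity is needed only to supply the list and $D$.

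When the records in a list are distinct, the encoder's coins for each record can be made public. The sum is then a linear sketch of the characteristic vector of the data set.

### 2.2 Discussion

Our main theorem needs small error even when many records are deleted. It does not cover collectors that ignore a few deletions by appealing to differential privacy. The memory bound is a worst-case bound over the executions in Definition 2.2.

The theorem is an existence statement, and we have not optimized its polynomial. We do not know whether it holds with $\kappa=0$, or whether computational compliance permits smaller memory.

### 2.3 Properties of Compliant Collectors

**Theorem 2.4.** *For every $\kappa\in(0,1]$ there is a constant $c$ such that the following holds for all $n\ge2$ and $\delta\in(0,1/2]$. If a collector with $s$ bits of memory is $(N,1/N)$-compliant for some $N\ge(sn/\delta)^c$, then it is $(n,\delta)$-simulated by a summation sketch of size $(1+\kappa)s+4$.*

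The proof is in Appendix A. The leading constant cannot be less than $1$. Indeed, a collector that adds its records modulo $2^s$ is compliant, and simulating it on single records requires size at least $s+\log(1-\delta)$.

**Theorem 2.5.** *For every summation sketch of size $S$, there is a collector with $S$ bits of memory whose state is the sum of the encodings of the undeleted records whenever tokens are returned honestly. It is perfectly deletion-compliant in the sense of [GGV20], against all environments and all deletion-requesters that return each token once. It is efficient if the setup, the encoder and the group operations are.*

*Proof.* The setup string consists of the public coins, and the initial state is $0$. On receiving $x$, the collector draws $g\leftarrow\mathsf{Enc}(x)$, adds it to the state, and returns it. On receiving a deletion request for $g$, it subtracts $g$.

Couple the real and ideal executions by using the same setup, the same coins for the environment, and the same encoder coins in the environment's sessions. Responses do not depend on the state, and the requester cannot write to the environment. So the environment has the same view and makes the same requests in both executions. The requester's summands cancel, so the final states also agree. ∎

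An environment can corrupt this sum by submitting false tokens. It does so equally in both executions, so this affects accuracy but not compliance.

**Corollary 2.6.** *Fix $\kappa>0$. Let $s$, $n$, $1/\delta$ and the length of a record be polynomially bounded in the security parameter. Suppose a collector always keeps at most $s$ bits and is statistically deletion-compliant against non-uniform polynomial-time parties. Suppose also that, on each list of at most $n$ records, a valid answer to some task can be computed from $(\rho,\sigma)$ with probability at least $p$. Then, for all large security parameters, a summation sketch of size $(1+\kappa)s+4$ solves the task with probability at least $p-\delta$.*

*Proof.* A negligible error is eventually below $1/N$ for the polynomial $N$ of Theorem 2.4. Compute the answer from the simulated state. ∎

## 3 Scenarios

### 3.1 Remembering the Order of Arrival

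Suppose a collector must tell which of two records $a$ and $b$ came first, whenever one copy of each survives. Without compliance, $O(\log N)$ bits suffice for $N$ insertions. The collector keeps a clock, puts the time in each token, and stores the sum of the timestamps of the surviving copies of each record.

**Theorem 3.1.** *An $(N,1/N)$-compliant collector with $\Delta(\mu_{(a,b)},\mu_{(b,a)})>1/5$ has $N^{\Omega(1)}$ bits of memory.*

*Proof.* A summation sketch has the same output distribution on both lists. So the conclusion of Theorem 2.4 fails for $\kappa=1$, $n=2$ and $\delta=1/10$, which forces $N<(20s)^c$. ∎

Thus no way of disguising timestamps achieves statistical compliance with polylogarithmic memory.

### 3.2 Distributed Data

Suppose that at most $n$ records are divided among any number of players. Each sends one message to a referee.

**Theorem 3.2.** *Under the hypothesis of Theorem 2.4, there is a public-coin protocol with messages of $\lceil(1+\kappa)s\rceil+4$ bits in which the referee samples $\mu_{\mathbf x}$ within distance $\delta$.*

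*Proof.* Each player sends the sum of the encodings of its records. The referee adds these and decodes. ∎

Lower bounds on the length of simultaneous messages, such as those for approximate matchings [AKLY16], therefore bound the memory of compliant collectors.

### 3.3 Repeated Deletion Requests

Theorem 2.5 assumes that tokens are returned once. The next theorem shows that this assumption is necessary, and gives a precise form to the expectation of diligence in [GGV20].

**Theorem 3.3.** *Suppose a collector with $s$ bits of memory is $(Rn,\varepsilon)$-compliant even when $D$ may repeat positions. Then, for every list $\mathbf x$ of at most $n$ records,*
$$\Delta(\mu_{\mathbf x},\mu_\emptyset)\le2\varepsilon+\sqrt{2s/R}.$$

*Proof.* Insert $R$ copies of $\mathbf x$. Draw uniform bits $b_1,\dots,b_R$, and delete the copies with $b_j=1$, reaching a state $\sigma$. The bits are independent of each other, of $\rho$, and of the list $T$ of all tokens. Hence $\sum_j I(b_j;\rho,T,\sigma)\le s$, and we may fix $j$ whose term is at most $s/R$.

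Now request deletion of every copy other than the $j$th. This step does not use the bits. By Pinsker's inequality, the resulting distributions for $b_j=0$ and $b_j=1$ are within $\sqrt{2s/R}$ of each other. By compliance, they are within $\varepsilon$ of $\mu_{\mathbf x}$ and $\mu_\emptyset$, respectively. ∎

## References

[AKLY16] S. Assadi, S. Khanna, Y. Li, G. Yaroslavtsev. Maximum matchings in dynamic graph streams and the simultaneous communication model. SODA 2016.

[Bab86] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.

[BH13] F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. STOC 2013.

[CGR+25] Y. Cherapanamjeri et al. The space complexity of learning-unlearning algorithms. COLT 2025.

[Cha02] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 2002.

[CSSV23] A. Cohen, A. Smith, M. Swanberg, P. N. Vasudevan. Control, confidentiality, and the right to be forgotten. CCS 2023.

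[CY15] Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P 2015.

[GGV20] S. Garg, S. Goldwasser, P. N. Vasudevan. Formalizing data deletion in the context of the right to be forgotten. Eurocrypt 2020.

[GKK+23] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, C. Zhang. Ticketed learning–unlearning schemes. COLT 2023.

[GL21] J. Godin, P. Lamontagne. Deletion-compliance in the absence of privacy. Full version: arXiv:2201.03499.

[GR07] B. Green, I. Ruzsa. Freiman's theorem in an arbitrary abelian group. *J. London Math. Soc.*, 2007.

[Has09] M. Hastings. Making almost commuting matrices commute. *Comm. Math. Phys.*, 2009.

[HLY19] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC 2019.

[JLY26] C. Jiang, Y. Liu, H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

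[KP20] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020.

[LNW14] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.

[Nay99] A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS 1999.

[RSS26] L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519.

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[Ryl57] C. Ryll-Nardzewski. On stationary sequences of random variables and the de Finetti's equivalence. *Colloq. Math.*, 1957.

[Wat18] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

## A Proofs for Section 2

Information is measured in bits. For matrices, $\|\cdot\|_1$ is the trace norm and $\|\cdot\|_F$ is the Frobenius norm. We use the following standard facts; see [Wat18] for the matrix inequalities. The collector is classical throughout, and density matrices appear only in its analysis.

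**Fact A.1.** *Let $p,p'$ be distributions on a finite set, with $d=\Delta(p,p')$.*

1. *$d\le\sqrt{\mathrm{KL}(p\|p')/2}$, and $d^2\le\|\sqrt p-\sqrt{p'}\|^2\le\min\{2d,\mathrm{KL}(p\|p')\}$.*
2. *If the set has at most $2^s$ elements, then $|H(p)-H(p')|\le3s\sqrt d$.*
3. *If $p,p'$ are distributions of a pair, their conditional distributions given the second coordinate are at average distance at most $2d$, under either marginal.*

**Fact A.2.**

1. *Let a system $Q$ of dimension at most $2^s$ have density matrix $\Omega_V$, depending on a random variable $V$. The Holevo information $I(V;Q)$ is at most $s$, obeys the chain rule in $V$, and satisfies $\mathbb E\|\Omega_V-\mathbb E\Omega_V\|_1\le\sqrt{2I(V;Q)}$. If $V$ has independent coordinates $V_j$, then $\sum_jI(V_j;Q)\le s$.*
2. *(Uhlmann; Powers–Størmer.) For matrices $\Psi,\Psi'$ of the same shape, some unitary $U$ satisfies $\|U\Psi-\Psi'\|_F^2\le\|\Psi^\dagger\Psi-\Psi'^\dagger\Psi'\|_1$.*

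The main proof uses three lemmas, which we prove in Sections A.2–A.4. The first makes the tokens independent.

**Lemma A.3.** *Let $\mathcal Q$ be a distribution on lists of at most $L$ records, and let the collector be $(ML+1,\varepsilon)$-compliant. There is an $m<M$ with the following property. Insert a prefix of $m$ independent lists from $\mathcal Q$, and let $\theta$ consist of $\rho$ and their tokens. Let $q_x^\theta$ be the distribution, given $\theta$, of the token obtained by inserting $x$ next.*

*If a further list $\mathbf x\leftarrow\mathcal Q$ is inserted after the prefix, then $(\theta,\mathbf x,\text{its tokens})$ is within $L(\sqrt{s/M}+2\varepsilon)$ of the distribution in which these tokens are drawn independently from the $q^\theta_{x_t}$.*

The second diagonalizes almost commuting unitaries. For a density matrix $\Gamma$, write $\|A\|_\Gamma=\|A\Gamma^{1/2}\|_F$.

**Lemma A.4.** *Let $\Gamma$ and unitaries $U_\tau$ act on a space of dimension at most $2^s$. Let $\tau,\tau'$ be independent samples from a finitely supported distribution, and suppose that for some $\alpha\in(0,1]$,*
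$$\|\mathbb E\,U_\tau\Gamma U_\tau^\dagger-\Gamma\|_1\le\alpha,\qquad \mathbb E\|[U_\tau,U_{\tau'}]\|_\Gamma^2\le\alpha.$$
*Then there are finitely many operators $M_\xi$ with $\sum_\xi M_\xi^\dagger M_\xi=1$, and numbers $\chi_\xi(\tau)$ of modulus one, such that*
$$\mathbb E\sum_\xi\|M_\xi U_\tau-\chi_\xi(\tau)M_\xi\|_\Gamma^2=O(\sqrt s\,\alpha^{1/8}).$$

The third produces the finite group. Give $\mathbb T^k=(\mathbb R/\mathbb Z)^k$ the sup metric. Let $\mathrm{EM}$ be the earth mover's distance, that is, the least expected distance under a coupling.

**Lemma A.5.** *For every $\kappa\in(0,1]$ there is a constant $c'$ such that the following holds. Let $\zeta\in(0,1/2)$ and $\eta=(\zeta/(2snk))^{c'}$. Let $\mathfrak m$ be a distribution on at most $2^s$ points of $\mathbb T^k$, and let $A$ be a finite set of points $a$ with $\mathrm{EM}(a+\mathfrak m,\mathfrak m)\le\eta$.*

*Then there are an abelian group $G$ of order at most $2^{(1+\kappa)s+4}$ and a map $g:A\to G$ with this property: if two lists of at most $n$ elements of $A$ have the same sum under $g$, then their sums in $\mathbb T^k$ are within $\zeta$.*

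### A.1 Proof of Theorem 2.4

It suffices to achieve error $5\delta$, since rescaling $\delta$ only changes $c$.

**Reduction to a random input.** A sketch determines a family of output distributions, one for each list of at most $n$ records. For sketches of a given size, these families form a convex set, because public coins can mix sketches. The set is compact, because there are finitely many groups of bounded order. Statistical distance is convex. By the minimax theorem, it therefore suffices to fix a distribution $\mathcal D$ on lists and construct a sketch whose *average* error under $\mathcal D$ is at most $5\delta$.

Define a distribution $\mathcal P$ on records by drawing $\mathbf x\leftarrow\mathcal D$ and a uniform $t\in[n]$, and taking $x_t$, or a fixed record if there is no $x_t$. For every $\varphi\ge0$,
$$\mathbb E_{\mathcal D}\sum_t\varphi(x_t)\le n\,\mathbb E_{\mathcal P}\,\varphi(x).\tag{1}$$

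We choose a parameter $\gamma>0$ at the end. Call a quantity *small* if it is at most $(sn/\delta)^C\gamma^{1/C}$ for an absolute constant $C$. Small quantities remain small under addition, fixed positive powers, and multiplication by polynomials in $sn/\delta$.

**The experiment.** Take $R=\lceil s^2/\gamma^2\rceil$ slots. Each independently receives one of four equally likely types, and a corresponding list:

- type 0: the empty list;
- type 1: one record from $\mathcal P$;
- type 2: two independent records from $\mathcal P$;
- type 3: a list from $\mathcal D$.

Let $\mathcal Q$ be the distribution of the concatenation. Apply Lemma A.3 with $L=Rn$ and $M=\lceil s(Rn/\gamma)^2\rceil$. We require $N\ge ML+1$, and put $\varepsilon=1/N$.

In the *real experiment*, we insert the prefix and then the slots. Let $T_i$ consist of the type and tokens of slot $i$, and let $\sigma$ be the final state. In the *model experiment*, we instead draw the slots' tokens independently from the $q_x^\theta$. We then draw $\sigma$ from its real conditional distribution given $\theta$ and the tokens. The two experiments are within distance $3\gamma$. Here and below, conditional distributions on null events are chosen arbitrarily.

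Pick $j\in[R]$ uniformly, and put $V=T_j$ and $W=(T_i)_{i\ne j}$. Given $(\theta,j)$, these are independent in the model experiment. In that experiment, given $(\theta,j)$, define:

- $J_v$, the distribution of $(W,\sigma)$ given $V=v$, and $\Pi_v$, its marginal on $\sigma$;
- $h_v=H(\sigma\mid W,V=v)$;
- the matrix $\Psi_v=(\sqrt{J_v(w,\sigma)})_{w,\sigma}$, and $\Omega_v=\Psi_v^\dagger\Psi_v$;
- $p_{\sigma,v}$, the distribution of $W$ given $\sigma$ and $V=v$, and the unit vector $\psi_{\sigma,v}=\sqrt{p_{\sigma,v}}$.

Write $\emptyset$ for the value of a slot of type 0. We abbreviate $\Pi=\Pi_\emptyset$, $p_\sigma=p_{\sigma,\emptyset}$ and $\psi_\sigma=\psi_{\sigma,\emptyset}$. We drop the superscript from $q_x^\theta$, and write $q$ for its average over $x\leftarrow\mathcal P$. Finally, $\sigma\cdot\tau$ denotes a sample of $\mathsf{Delete}_\rho(\sigma,\tau)$.

Let $\mathbf y$ be the type and records of slot $j$, and let $\sigma'$ result from deleting its tokens in order. Put
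$$e_1=\mathbb E\|\Omega_V-\Omega_\emptyset\|_1,\qquad e_2=\mathbb E|h_V-h_\emptyset|,\qquad e_3=\mathbb E_{\mathbf y}\,\Delta\big((W,\sigma')\mid\mathbf y,\ J_\emptyset\big).$$
Define $e_4$ like $e_3$, with the deletions in reverse order.

**Claim A.6.** *The expectation of $e_1+e_2+e_3+e_4$ over $(\theta,j)$ is $O(\gamma)$.*

Call $(\theta,j)$ *good* if every $e_i$ is at most $\sqrt\gamma$. This fails with probability $O(\sqrt\gamma)$. The next three claims concern a fixed good pair.

**Claim A.7.** *The quantity $\mathbb E\,\Delta(\Pi_V,\Pi)$ is small. Moreover, draw $\sigma\leftarrow\Pi$ independently of $V$, and obtain $\sigma'$ by deleting the tokens of $V$ in order, or in reverse order. Then $\mathbb E\|\psi_{\sigma,V}-\psi_{\sigma'}\|^2$ is small. Both statements also hold conditioned on any type.*

Let $\mathcal H$ be the complex span of the $\psi_\sigma$, which has dimension at most $2^s$. Let $\Gamma=\mathbb E_{\sigma\leftarrow\Pi}\,\psi_\sigma\psi_\sigma^\dagger$. Let $d(x)$ be the distance from $\Pi$ of the distribution of $\sigma\cdot\tau$, for independent $\sigma\leftarrow\Pi$ and $\tau\leftarrow q_x$.

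**Claim A.8.** *The quantity $\mathbb E_{\mathcal P}\,d(x)$ is small. There are unitaries $U_\tau$ on $\mathcal H$ such that $\mathbb E\|U_\tau\psi_\sigma-\psi_{\sigma\cdot\tau}\|^2$ is small for independent $\sigma\leftarrow\Pi$ and $\tau\leftarrow q$. They satisfy the hypothesis of Lemma A.4 with a small $\alpha$.*

**Claim A.9.** *There is a $k=\mathrm{poly}(s/\delta)$ with the following property. One can draw $\sigma_0\leftarrow\Pi$ and further coins that determine a map $a$ from tokens to $\mathbb T^k$, a distribution $\mathfrak m$ on at most $2^s$ points of $\mathbb T^k$, and a map $\hat\sigma:\mathbb T^k\to\Sigma$, such that:*

1. *$\mathbb E\,\mathrm{EM}(a(\tau)+\mathfrak m,\mathfrak m)$ is small, where the expectation is over these coins and $\tau\leftarrow q$.*
2. *Draw $\mathbf x\leftarrow\mathcal D$ and independent tokens $\tau_t\leftarrow q_{x_t}$. Let $\sigma_*$ result from deleting them in order from $\sigma_0$. Except with probability $\delta$ plus a small quantity, every $z$ within $\delta/100$ of $\sum_ta(\tau_t)$ satisfies $\|\psi_{\hat\sigma(z)}-\psi_{\sigma_*}\|\le3\delta$.*

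**The sketch.** Its public coins are $(\theta,j)$ and the coins of Claim A.9, including $\sigma_0$. If $(\theta,j)$ is not good, we use the trivial group. Otherwise, take $\eta$ from Lemma A.5 with $\zeta=\delta/100$. Apply that lemma to the set $A$ of points $a(\tau)$ with $\mathrm{EM}(a(\tau)+\mathfrak m,\mathfrak m)\le\eta$, obtaining $G$ and $g$.

- The encoder, given $x$, draws $\tau\leftarrow q_x$. It outputs $g(a(\tau))$ if $a(\tau)\in A$, and $0$ otherwise.
- The decoder finds a list of at most $n$ elements of $A$ with the given sum under $g$, and computes its sum $z\in\mathbb T^k$. It draws $\hat W\leftarrow p_{\hat\sigma(z)}$. Starting from $\sigma_0$, it deletes all tokens in $\theta$ and $\hat W$, in order of insertion. It outputs $\rho$ and the resulting state.

If a step is impossible, the decoder's output is arbitrary.

**The error.** Let $\mathbf x\leftarrow\mathcal D$, and regard the encoder's tokens as a slot $V$ of type 3. By (1), Claim A.9(1) and Markov's inequality, the probability that some $a(\tau_t)$ lies outside $A$ is at most a small quantity divided by $\eta$. Otherwise, $z$ is within $\delta/100$ of $\sum_ta(\tau_t)$. Claims A.7 and A.9(2), with Fact A.1(1), then give
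$$\mathbb E\,\Delta(p_{\hat\sigma(z)},p_{\sigma_0,V})\le4\delta+\text{small}/\eta.$$
Also, $\Pi_V$ is close to $\Pi$ on average. So $(\theta,j,V,\sigma_0,\hat W)$ is within $4\delta+\text{small}/\eta$ of $(\theta,j,V,\sigma,W)$ in the model experiment conditioned on type 3. Passing to the real experiment costs at most $12\gamma$.

In the real experiment, the decoder's last step deletes everything except slot $j$. For every fixed choice of all the records, compliance puts the result within $\varepsilon$ of $\mu_{\mathbf x}$. The average error is thus at most $4\delta+\text{small}/\eta$.

For fixed $\kappa$, the number $1/\eta$ is polynomial in $sn/\delta$. Taking $\gamma$ to be a sufficiently large power of $\delta/(sn)$ makes the error at most $5\delta$. The requirement on $N$ is then polynomial in $sn/\delta$. It remains to prove the claims.

*Proof of Claim A.6.* Fix $\theta$. Let $\phi_T$ be the entrywise square root of the distribution of $\sigma$ given $T=(T_1,\dots,T_R)$. Then $\Omega_v=\mathbb E[\phi_T\phi_T^\dagger\mid T_j=v]$. The slots are independent, so Fact A.2(1) bounds the average of $\|\Omega_V-\mathbb E\Omega_V\|_1$ over $j$ and $V$ by $\sqrt{2s/R}$. Since $V=\emptyset$ with probability $1/4$, we get $\mathbb E_je_1\le5\sqrt{2s/R}$.

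Similarly, $h_v=\mathbb E[h(T)\mid T_j=v]$, where $h(T)\in[0,s]$ is the entropy of $\sigma$ given the value $T$. The centered functions $\mathbb E[h(T)\mid T_j]$ are orthogonal projections of $h(T)$ onto mutually orthogonal subspaces. Their variances sum to at most $s^2$, so $\mathbb E_je_2\le5s/\sqrt R$.

For each $j$ and $\mathbf y$, compliance puts the real distribution of $(\theta,W,\sigma')$ within $\varepsilon$ of the real distribution of $(\theta,W,\sigma)$ with slot $j$ empty. Replacing the first by its model version costs $3\gamma$ on average over $\mathbf y$. Replacing the second costs $12\gamma$. All these distributions have the same marginal on $\theta$. Hence $\mathbb Ee_3\le\varepsilon+15\gamma$, and the same holds for $e_4$. ∎

*Proof of Claim A.7.* The diagonal of $\Omega_v$ is $\Pi_v$, so $\mathbb E\,\Delta(\Pi_V,\Pi)\le e_1$. We may therefore prove the second statement with $(W,V,\sigma)$ drawn from the model experiment.

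Let $I_0=H(\Pi)-h_\emptyset$ be the mutual information of $J_\emptyset$. By independence of $W$ and $V$, Fact A.1(2) and the bound on $e_2$,
$$I(W;\sigma,V)=\mathbb E[H(\Pi_V)-h_V]\le I_0+\text{small}.$$
The distribution of $(W,\sigma')$ is within $\sqrt\gamma$ of $J_\emptyset$ and has the same marginal on $W$. Applying Fact A.1(2) to $H(\sigma')$ and to $H(\sigma'\mid W)$ gives $I(W;\sigma')\ge I_0-\text{small}$.

Let $p'_{\sigma'}$ be the distribution of $W$ given $\sigma'$. Since $\sigma'$ is generated from $(\sigma,V)$ with fresh coins,
$$\mathbb E\,\mathrm{KL}(p_{\sigma,V}\|p'_{\sigma'})=I(W;\sigma,V)-I(W;\sigma'),$$
which is small. By Fact A.1(3), $\mathbb E\,\Delta(p'_{\sigma'},p_{\sigma'})\le2\sqrt\gamma$. Fact A.1(1) and the triangle inequality finish the proof. Conditioning on a type multiplies the bounds by at most $4$. ∎

*Proof of Claim A.8.* The bound on $d(x)$ follows from the bounds on $e_3$ and $\Delta(\Pi_V,\Pi)$, conditioned on type 1.

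Identify a slot of type 1 with its token $\tau$. Fact A.2(2) gives a unitary $U_\tau$ with $\|U_\tau\Psi_\emptyset-\Psi_\tau\|_F^2\le\|\Omega_\emptyset-\Omega_\tau\|_1$. Column $\sigma$ of $\Psi_\tau$ is $\sqrt{\Pi_\tau(\sigma)}\,\psi_{\sigma,\tau}$. For unit vectors $u,u'$ and scalars $b,b'\ge0$, we have $b'\|u-u'\|\le2\|bu-b'u'\|$. Hence
$$\mathbb E_{\sigma\leftarrow\Pi_\tau}\|U_\tau\psi_\sigma-\psi_{\sigma,\tau}\|^2\le4\|\Omega_\emptyset-\Omega_\tau\|_1.$$
With Claim A.7, this shows that $\mathbb E\|U_\tau\psi_\sigma-\psi_{\sigma\cdot\tau}\|^2$ is small.

For fixed $\tau$, this expectation is $2-2\,\mathrm{Re}\,\mathrm{Tr}(U_\tau C)$, where $C=\mathbb E\,\psi_\sigma\psi_{\sigma\cdot\tau}^\dagger$ is supported on $\mathcal H$. By the polar decomposition of $C$, it is minimized by a unitary that preserves $\mathcal H$. We take $U_\tau$ to be the restriction of this unitary.

Next,
$$\|\mathbb E\,U_\tau\Gamma U_\tau^\dagger-\Gamma\|_1\le2\,\mathbb E\|U_\tau\psi_\sigma-\psi_{\sigma\cdot\tau}\|+2\,\mathbb E_{\mathcal P}\,d(x),$$
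which is small. For independent $\tau,\tau'\leftarrow q$, the pair $(\sigma\cdot\tau,\tau')$ is within a small distance of $\Pi\times q$. Writing $\approx$ for small mean squared distance, we obtain
$$U_{\tau'}U_\tau\psi_\sigma\approx U_{\tau'}\psi_{\sigma\cdot\tau}\approx\psi_{\sigma\cdot\tau\cdot\tau'}\approx\psi_{\sigma,(\tau,\tau')}.$$
The last step is Claim A.7 for type 2. Deleting in reverse order shows that $U_\tau U_{\tau'}\psi_\sigma$ is close to the same vector. So $\mathbb E\|[U_\tau,U_{\tau'}]\|_\Gamma^2$ is small. ∎

*Proof of Claim A.9.* Apply Lemma A.4. The map $\mathcal M\psi=(M_\xi\psi)_\xi$ is an isometry. A function $f$ of $\xi$ with values of modulus one acts unitarily on its target space, by multiplying component $\xi$ by $f(\xi)$. Let $\chi(\tau)$ be the function $\xi\mapsto\chi_\xi(\tau)$, and put
$$e(x)=\mathbb E_{\sigma\leftarrow\Pi,\ \tau\leftarrow q_x}\|\mathcal M\psi_{\sigma\cdot\tau}-\chi(\tau)\mathcal M\psi_\sigma\|.$$
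By Claim A.8 and Lemma A.4, $\mathbb E_{\mathcal P}[e(x)+2d(x)]\le\beta$ for a small $\beta>0$. We may assume $\beta\le1$.

*Deleting a list.* Fix any list $x_1,\dots,x_m$. Draw $\sigma_0\leftarrow\Pi$ and independent tokens $\tau_t\leftarrow q_{x_t}$. Put $\sigma_t=\sigma_{t-1}\cdot\tau_t$, and define
$$F=\prod_t\chi(\tau_t),\qquad E=\|\mathcal M\psi_{\sigma_m}-F\mathcal M\psi_{\sigma_0}\|.$$
The state $\sigma_{t-1}$ is independent of $\tau_t$, and its distribution is within $\sum_{u<t}d(x_u)$ of $\Pi$. Telescoping gives
$$\mathbb E[E]\le m\sum_t\big(e(x_t)+2d(x_t)\big).\tag{2}$$

*Passing to a torus.* Given $\sigma_0$, let $\nu(\xi)=\|M_\xi\psi_{\sigma_0}\|^2$. This is a probability distribution, and
$$\|(f-f')\mathcal M\psi_{\sigma_0}\|=\|f-f'\|_{L^2(\nu)}.$$
For each state $\sigma$, choose $f_\sigma$ of modulus one to minimize $\|\mathcal M\psi_\sigma-f_\sigma\mathcal M\psi_{\sigma_0}\|$, and call the minimum $r_\sigma$. Then
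$$r_{\sigma_m}\le E,\qquad\|f_{\sigma_m}-F\|_{L^2(\nu)}\le2E,\qquad\|\psi_\sigma-\psi_{\sigma'}\|\le r_\sigma+r_{\sigma'}+\|f_\sigma-f_{\sigma'}\|_{L^2(\nu)}.\tag{3}$$

Draw $\xi_1,\dots,\xi_k$ independently from $\nu$, with $k=\lceil8\delta^{-2}(2s+\ln(1/\delta))\rceil$. Let $\hat f\in\mathbb T^k$ list the arguments of the $f(\xi_i)$, divided by $2\pi$. Put $a(\tau)=\widehat{\chi(\tau)}$, so that $\hat F=\sum_ta(\tau_t)$. By (3),
$$\mathbb E\,\mathrm{dist}\Big(\hat f_{\sigma_m},\sum_ta(\tau_t)\Big)\le k\,\mathbb E[E].\tag{4}$$

*Part 2.* Suppose $\|f_\sigma-f_{\sigma'}\|_{L^2(\nu)}\ge\delta$. Then one sample has $|f_\sigma(\xi)-f_{\sigma'}(\xi)|\ge\delta/2$ with probability at least $\delta^2/8$. By a union bound, except with probability $\delta$, all such pairs have $\mathrm{dist}(\hat f_\sigma,\hat f_{\sigma'})>\delta/13$.

Let $\hat\sigma(z)$ be the state with $r_\sigma\le\delta$ whose point $\hat f_\sigma$ is closest to $z$. Such states exist, since $r_{\sigma_0}=0$. For $\mathbf x\leftarrow\mathcal D$, equations (1) and (2) give $\mathbb E[E]\le n^2\beta$. So, except with small probability, $r_{\sigma_*}\le\delta$ and $\hat f_{\sigma_*}$ is within $\delta/100$ of $\sum_ta(\tau_t)$.

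For any $z$ as in the claim, the points $\hat f_{\hat\sigma(z)}$ and $\hat f_{\sigma_*}$ are then within $4\delta/100<\delta/13$. The corresponding functions are therefore within $\delta$, and (3) gives the bound $3\delta$.

*Part 1.* Put $\ell=\lceil\beta^{-1/4}\rceil$. Given the coins, let $Z$ be a sum of $\ell$ independent increments. Each is $0$ with probability $1/2$, and otherwise is $a(\tau)$ for $\tau\leftarrow q$. Let $Z'$ be the nearest point to $Z$ among the $\hat f_\sigma$, with ties broken by a fixed rule, and let $\mathfrak m$ be its distribution. By (2) and (4), the mean distance $\eta_0$ between $Z$ and $Z'$ has expectation at most $k\ell^2\beta$ over the coins.

Let $X$ be the first increment, and let $\mathfrak m'$ be the distribution of the sum of the others. By independence and symmetry, $I(X;Z')\le s/\ell$. Given $X=b$, the distribution of $Z$ is $b+\mathfrak m'$. Pinsker's inequality now gives
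$$\mathbb E\,\mathrm{EM}(X+\mathfrak m',\mathfrak m)\le\eta_0+\sqrt{s/\ell}.$$
By translation invariance,
$$\mathrm{EM}(b+\mathfrak m,\mathfrak m)\le\mathrm{EM}(\mathfrak m',\mathfrak m)+\mathrm{EM}(b+\mathfrak m',\mathfrak m).$$
Averaging over $b=a(\tau)$ bounds the left side by $2(\eta_0+\sqrt{s/\ell})$. The expectation of this bound is small. ∎

### A.2 Proof of Lemma A.3

Insert $M$ independent lists from $\mathcal Q$. Let $X$ denote all these lists, let $P_i$ be the tokens of list $i$, and let $\sigma$ be the final state. By the chain rule, some $m<M$ satisfies
$$I(P_{m+1};\sigma\mid\rho,X,P_1,\dots,P_m)\le s/M.$$
Fix this $m$, and put $\theta=(\rho,P_1,\dots,P_m)$ and $P=P_{m+1}$.

Fix a position $t$. If list $m+1$ has a $t$th record $x$, insert another copy of $x$ after all $M$ lists, obtaining a token $\tau^*$. We make three comparisons.

1. Given $(\theta,X)$, the token $\tau^*$ is generated from $\sigma$ with fresh coins, so $I(P;\tau^*\mid\theta,X)\le s/M$. Redrawing $\tau^*$ from its distribution given $(\theta,X)$ therefore changes $(\theta,X,P_{<t},\tau^*)$ by at most $\sqrt{s/M}$.
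2. For each $X$, apply compliance to the deletion of lists $m+1,\dots,M$. It shows that redrawing $\tau^*$ from $q_x^\theta$ instead costs at most another $\varepsilon$.
3. For each $X$, apply compliance to the deletion of list $m+1$ from position $t$ onward, and of lists $m+2,\dots,M$. It shows that $(\theta,P_{<t},\tau^*)$ is within $\varepsilon$ of $(\theta,P_{\le t})$.

Thus, jointly with $(\theta,X,P_{<t})$, the $t$th token can be replaced by an independent sample from $q_x^\theta$ at cost $\sqrt{s/M}+2\varepsilon$. Making these replacements from the last position to the first proves the lemma. ∎

### A.3 Proof of Lemma A.4

Put $B=\lceil\alpha^{-1/4}\rceil$. Draw independent indices $\tau_1,\dots,\tau_B$, and write $U_i=U_{\tau_i}$. For $S\subseteq[B]$, let $U_S$ be the product of the $U_i$ with $i\in S$, with smaller indices applied first. If $S,S'$ are disjoint and $U$ is a copy of $U_\tau$ independent of the unitaries they index, then
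$$\mathbb E\|[U,U_S]U_{S'}\|_\Gamma^2\le5B^3\alpha.\tag{5}$$

To see this, expand $[U,U_S]U_{S'}$ into at most $B$ terms. Each is a unitary, times $[U,U_i]$, times a product of at most $B$ copies independent of $U$ and $U_i$. On average, conjugation by the last product moves $\Gamma$ by at most $B\alpha$ in trace norm. The commutator has operator norm at most $2$, so each term has expected squared norm at most $\alpha+4B\alpha$. Cauchy–Schwarz gives (5).

**A sequence of tests.** To *test* a unitary $U$, use the measurement operators $N_\omega=(1+\bar\omega U)/\sqrt8$, where $\omega$ ranges over the fourth roots of unity. Direct expansion gives
$$\sum_\omega N_\omega^\dagger N_\omega=1,\qquad\sum_\omega N_\omega XN_\omega^\dagger=\frac{X+UXU^\dagger}2,\qquad\sum_\omega\omega N_\omega XN_\omega^\dagger=\frac{UX}2.\tag{6}$$
Starting from $\Gamma$, test $U_1,\dots,U_B$ in order. Let $\omega_1,\dots,\omega_B$ be the outcomes and $Q$ the final system. By the chain rule, some $t$ satisfies
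$$I(\omega_t;Q\mid\omega_{<t},\tau_1,\dots,\tau_B)\le s/B.$$

Condition on all the $\tau_i$ and on $\omega_{<t}$. Let $\Gamma_*$ be the state just before test $t$, and let $I_*$ be the information between $\omega_t$ and $Q$ under this conditioning. Let $Q_\omega$ be the final state given $\omega_t=\omega$, and let $\bar Q$ be its average.

By (6), the later tests together act as conjugation by $U_S$, for a uniform subset $S$ of $\{t+1,\dots,B\}$. Therefore
$$\mathbb E\,\omega_t=\tfrac12\mathrm{Tr}(U_t\Gamma_*),\qquad\mathbb E\big[\omega_t\mathrm{Tr}(U_t^\dagger Q_{\omega_t})\big]=\tfrac z2,$$
where $z=\mathbb E_S\mathrm{Tr}(U_t^\dagger U_SU_t\Gamma_*U_S^\dagger)$. By Fact A.2(1), replacing $Q_{\omega_t}$ by $\bar Q$ changes the second expectation by at most $\sqrt{2I_*}$. After this replacement its modulus is at most $|\mathbb E\,\omega_t|$. Also, $1-\mathrm{Re}\,z=\frac12\mathbb E_S\|[U_t,U_S]\|_{\Gamma_*}^2$. Hence
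$$1-|\mathrm{Tr}(U_t\Gamma_*)|\le\tfrac12\mathbb E_S\|[U_t,U_S]\|_{\Gamma_*}^2+2\sqrt{2I_*}.$$
The average of $\Gamma_*$ over $\omega_{<t}$ is the average of $U_{S'}\Gamma U_{S'}^\dagger$ over uniform $S'\subseteq[t-1]$. Removing the conditioning and using (5), we get
$$\mathbb E\big[1-|\mathrm{Tr}(U_t\Gamma_*)|\big]\le\tfrac52B^3\alpha+2\sqrt{2s/B}.\tag{7}$$

**The measurement.** Let $\xi=(\tau_{<t},\omega_{<t})$. Let $M_\xi$ be the product of the first $t-1$ measurement operators, multiplied by $\sqrt{\Pr[\tau_{<t}]}$. Let $\chi_\xi(\tau)$ be the phase of $\mathrm{Tr}(U_\tau M_\xi\Gamma M_\xi^\dagger)$, chosen arbitrarily if this trace is zero.

Since $\tau_t$ is independent of $\xi$, the quantity $\mathbb E\sum_\xi\|(U_\tau-\chi_\xi(\tau))M_\xi\|_\Gamma^2$ is twice the left side of (7). Next, expand $M_\xi$ in the products $U_{S'}$. The monomials $\prod_{i\in S'}\bar\omega_i$ are orthogonal, so
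$$\mathbb E\sum_\xi\|[U_\tau,M_\xi]\|_\Gamma^2=\mathbb E\|[U_\tau,U_{S'}]\|_\Gamma^2\le5B^3\alpha.$$
Combining the two bounds gives a total of at most $20B^3\alpha+8\sqrt{2s/B}=O(\sqrt s\,\alpha^{1/8})$. ∎

### A.4 Proof of Lemma A.5

We first reduce to a few generators. We then perturb them so that their approximate relations become exact, and finally pass to a finite quotient.

**Covering the sums.** Let $A_t$ be the set of sums of at most $t$ elements of $A\cup-A$. We claim that
$$A_t\text{ is covered by }2^{s+1}\text{ balls of radius }4t\eta.\tag{8}$$
Each $x\in A_t$ has $\mathrm{EM}(x+\mathfrak m,\mathfrak m)\le t\eta$. For $y\leftarrow\mathfrak m$, the point $x+y$ is thus within $2t\eta$ of the support of $\mathfrak m$ with probability at least $1/2$. Take a maximal subset of $A_t$ with pairwise distances greater than $4t\eta$. For some $y$, at least half of its translates by $y$ lie this close to the support, and they lie close to distinct support points. This proves (8).

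**A few generators.** Put $\eta'=8(s+2)\eta$. Choose a maximal sequence $a_1,\dots,a_B\in A$ whose subset sums are pairwise more than $\eta'$ apart. By (8) with $t=s+2$, we have $B\le s+1$.

Let $\Phi:\mathbb Z^B\to\mathbb T^k$ be the homomorphism with columns $a_1,\dots,a_B$. By maximality, each $a\in A$ is within $\eta'$ of $\Phi u(a)$ for some $u(a)\in\{-1,0,1\}^B$. If $B=0$, the trivial group suffices. Otherwise, set
$$r_0=2n\sqrt B,\qquad r=\sqrt B(r_0+1),\qquad t=\lceil Br\rceil,$$
$$L=\lceil(t+3)^{1/\kappa}\rceil,\qquad q=\lceil8tkL^2/\zeta\rceil,\qquad t_1=\lceil q^2k\ln(L+1)\rceil.$$
For fixed $\kappa$, these are polynomially bounded in $snk/\zeta$. We choose $c'$ large enough that
$$4t\eta\le1/q,\qquad8\pi kLBt_1\eta\le1/2,\qquad2n\eta'\le\zeta/2.$$

**Few coordinates are independent.** Call $m\in\mathbb Z^k$ a *relation* if $\|m\|_\infty\le L$ and every $\langle m,a_b\rangle$ is within $1/q$ of $0$ in $\mathbb T$. Let $I\subseteq[k]$ be a maximal set that supports no nonzero relation. We claim that
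$$(L+1)^{|I|}\le2^{s+3}.\tag{9}$$

Let $u\in\mathbb Z^B$ have independent $\mathrm{Binomial}(t_1,1/2)$ coordinates. Consider the unit vectors $f_m(u)=\exp(2\pi i\langle m,\Phi u\rangle)$ in $L^2(u)$, for $m\in\{0,\dots,L\}^I$. The difference of two distinct indices is not a relation, so the corresponding inner product has modulus at most
$$\cos(\pi/q)^{t_1}\le e^{-4t_1/q^2}\le(L+1)^{-k}.$$
The Gram matrix therefore has operator norm at most $2$.

Partition the values of $u$ according to the cover (8) of $A_{Bt_1}$. The functions constant on each part form a space of dimension at most $2^{s+1}$, and each $f_m$ is within $1/2$ of this space. The squared norms of their projections onto it are each at least $3/4$. They sum to at most $2\cdot2^{s+1}$, by the bound on the Gram matrix. This proves (9).

**Making the relations exact.** For each $j\notin I$, maximality gives a relation expressing $m_j$ times coordinate $j$ approximately as $\sum_{i\in I}c_{ji}$ times coordinate $i$. Here $1\le m_j\le L$ and $|c_{ji}|\le L$.

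Define $\Phi'$ by rounding the entries in the rows indexed by $I$ to the nearest multiples of $1/q$. Then adjust the other entries so that
$$m_j\Phi'_{jb}=\sum_{i\in I}c_{ji}\Phi'_{ib}\quad\text{in }\mathbb T.\tag{10}$$
No entry needs to move by more than $2kL/q$.

We count the values of $\Phi'u$ for $\|u\|_1\le t$. Fix a ball of the cover (8) that contains $\Phi u$. Each coordinate of $\Phi'u$ in $I$ is a multiple of $1/q$ within $(t/2+1)/q$ of the center, so it has at most $t+3$ possible values.

Given these coordinates, (10) restricts each other coordinate to points spaced at least $1/L$ apart. That coordinate is also within $(2tkL+1)/q<1/(2L)$ of the center, so it is determined. By (9) and the choice of $L$,
$$\big|\{\Phi'u:\|u\|_1\le t\}\big|\le2^{s+1}(t+3)^{|I|}\le2^{(1+\kappa)s+4}.\tag{11}$$

**A finite quotient.** Let $K=\ker\Phi'$. We choose linearly independent vectors $v_1,\dots,v_B\in\mathbb Z^B$ in two phases, using Euclidean distances.

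1. While some vector of $K$ has distance in $(0,r]$ from the span of those already chosen, choose it. Let $Y$ be the real span when this stops.
2. Complete the sequence with integer vectors whose distances from the span of their predecessors lie in $(r_0,r_0+1]$. A suitable multiple of any standard basis vector outside the current span will do.

Let $K'$ be generated by $K\cap Y$ and the vectors of the second phase, and put $G=\mathbb Z^B/K'$. A vector of $K'$ outside $Y$ has length greater than $r_0$, as its last nonzero second-phase coefficient shows. Thus every vector of $K'$ of length at most $r_0$ lies in $K$.

By nearest-plane rounding against $v_1,\dots,v_B$, each coset of $K'$ has a representative whose Gram–Schmidt coordinates are at most half the corresponding Gram–Schmidt lengths. This representative has $\ell_1$ norm at most $t$, and distance at most $r/2$ from $Y$.

If two such representatives have the same image under $\Phi'$, their difference is a vector of $K$ within distance $r$ of $Y$. By the stopping rule, it lies in $K\cap Y\subseteq K'$. Distinct cosets thus have representatives with distinct images, and (11) bounds $|G|$.

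Finally, put $g(a)=u(a)+K'$. Suppose two lists of at most $n$ elements have the same sum under $g$. The difference $u$ of their coefficient sums lies in $K'$ and has $\|u\|_\infty\le2n$. Its length is at most $r_0$, so $\Phi'u=0$. The sums of the two lists in $\mathbb T^k$ therefore differ by at most
$$2n\eta'+2nB\cdot\frac{2kL}q\le\zeta.\qquad∎$$
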